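# Measuring purity with one qubit of memory: an exponential reduction in the number of wasted copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable and joint measurements on $N$ copies of a qubit estimate its purity equally well to leading order. We determine how many copies separate them, and how this number depends on the quantum memory kept between copies. The best separable measurement wastes a number of copies of order $N^{2/3}$. A single qubit of memory reduces the waste to order $\log N$, and it does so for every smooth function of the spectrum in every dimension. We prove that no memory of fixed size improves on this order, whereas $O(\log\log N)$ qubits bring the waste down to a constant. The one-qubit protocol also answers a recent question about sequential quantum tests.

---

Many properties of a quantum source, such as the purity of its states or the entanglement of the pure pairs it emits, depend only on the eigenvalues of a density matrix. If the eigenvectors were known, one would measure each copy in their basis. They are usually unknown, and part of the sample must be spent on finding them. This paper is about the size of that part.

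Bagan, Ballester, Muñoz-Tapia and Romero-Isart [1] showed that for the purity of a qubit it is a vanishing fraction. An adaptive separable protocol therefore matches the best joint measurement to leading order, and in that sense quantum memory is of no help. Ballester extended this to spectra in any dimension [2]. The conclusion carries over to the entanglement of bipartite pure states, which reduces to the spectrum of one party [3]. When two procedures agree to leading order, a natural way to compare them is to count the additional samples that one of them needs. This is the deficiency of Hodges and Lehmann [4], and we shall see that it is very sensitive to memory.

A protocol with *memory dimension $D$* receives the copies one at a time. It applies an arbitrary instrument to its memory and the new copy, chosen in the light of earlier outcomes, and retains a quantum system of dimension at most $D$. Classical storage and processing are unrestricted. The case $D=1$ is contained in the class of *separable* measurements, whose operators are sums of tensor products of positive single-copy operators. Sums over outcomes stand for integrals when the outcomes are continuous.

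At the other extreme, the optimal joint measurement of the purity, that of the total spin, can be run sequentially with $O(\log N)$ qubits [5]. Intermediate memories have been studied through the dimension dependence of sample complexity [6]. For pure states, measuring along an unknown direction costs only a polylogarithmic regret even without memory [7]. Closest to our problem is Ref. [8], on sequential tests against the maximally mixed state. There the regret is of order $\sqrt N$ when blocks of fixed size are measured with no memory between them, and of order $\log N$ for joint measurements. The power of a persistent memory of fixed size is left open.

We first formulate the problem and state the results. We then derive the lower bounds, for separable measurements and for finite memories. Finally we construct protocols that attain them, and return to the question of Ref. [8].

Write the qubit state as $\rho=(1+r\,\vec n\cdot\vec\sigma)/2$ with $r=\sin\phi$. The fidelity of Ref. [1] between $r$ and a guess $\sin\hat\phi$ is $\cos(\hat\phi-\phi)$. We take $\vec n$ isotropic. We give $\phi$ a continuously differentiable prior density $w$ with finite Fisher information, supported in a compact subinterval of $(0,\pi/2)$. If $F$ is the average fidelity, we define $\Delta$ by

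$$F=1-\frac1{2N}-\frac{\Delta}{2N^2}. \tag{1}$$

Since $1/(N-\Delta)\approx1/N+\Delta/N^2$, this is the number of wasted copies. Let $\Delta_{\rm sep}$ and $\Delta_D$ be its infima over separable measurements and over protocols with memory dimension $D$. Our main result is that, for all sufficiently large $N$,

$$c\,N^{2/3}\le\Delta_{\rm sep}\le C\,N^{2/3}, \tag{2}$$

$$e^{-D^{C}}\log N-C\le\Delta_D\le C\log N\qquad(D\ge2), \tag{3}$$

$$|\Delta_D|\le C\qquad(D\ge C\log^3N). \tag{4}$$

The upper bound in (2) is attained with $D=1$, and (4) also holds for unrestricted joint measurements. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$ or $D$.

The upper bound in (3) is a case of a general statement. Let $G$ be a unitarily invariant real function on the $d\times d$ Hermitian matrices of unit trace, with bounded derivatives of orders one to three. Let $G'(\rho)$ be its gradient, regarded as an observable, and let $V(\rho)$ be the variance of $G'(\rho)$ in the state $\rho$. For invertible $\rho$, $V/N$ is the quantum Cramér–Rao bound for $G$. We construct a protocol with one qubit of memory such that, for every state $\rho$ and every $N\ge2$,

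$$\big\langle[\hat G-G(\rho)]^2\big\rangle\le\frac{V(\rho)}N+C\,\frac{\log N}{N^2}, \tag{5}$$

where $C$ depends only on $G$ and $d$. After a smooth cutoff, this covers the von Neumann entropy on any compact set of invertible states. It also covers an eigenvalue on any compact set where that eigenvalue is simple.

We begin the lower bounds with a form of the van Trees inequality [9]. Let $p_\chi(\phi,\vec n)$ be the probability of the outcome $\chi$, and let $\langle\cdots\rangle$ average over outcomes and prior. Let $\nabla$ be the covariant derivative on the sphere of directions. For a smooth tangent field $W$ on that sphere, which may depend on $\chi$ and $\phi$, put

$$\mathcal T=\partial_\phi\log(w\,p_\chi)+{\rm div}\,W+W\cdot\nabla\log p_\chi .$$

Integration by parts gives $F=\langle\sin(\hat\phi-\phi)\,\mathcal T\rangle$, so $F^2\le(1-F^2)\langle\mathcal T^2\rangle$. Hence $2(1-F)\ge1/(1+\langle\mathcal T^2\rangle)$. Using $N^2/u\ge2N-u$, we obtain

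$$\Delta\ge N-1-\langle\mathcal T^2\rangle . \tag{6}$$

Let $I(\phi,\vec n)$ be the Fisher information of the outcome about $\phi$ when $\vec n$ is known. The choice $W=0$ gives

$$\Delta\ge\langle N-I\rangle-C. \tag{7}$$

The quantum Fisher information is one per copy, so $I\le N$. This proves the lower half of (4).

Consider now a separable measurement. Refining it can only help, so we may assume that each operator is proportional to a product of pure states with Bloch vectors $\vec m_t$. Then $p_\chi\propto\prod_t(1+rc_t)$ with $c_t=\vec n\cdot\vec m_t$. Define

$$T=\sum_t\frac{c_t}{1+rc_t},\qquad \Gamma=\sum_t\frac{c_t^2}{(1+rc_t)^2},\qquad \Lambda=\sum_t\frac{1-c_t^2}{(1+rc_t)^2}.$$

One checks that

$$T=\partial_r\log p_\chi,\qquad \nabla^2\log p_\chi=-r^2\Lambda-2rT,\qquad (1-r^2)\Gamma+\Lambda=N-2rT.$$

For a fixed state, $T$ has mean zero and its variance is the mean of $\Gamma$. It follows that

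$$\langle N-I\rangle=\langle\Lambda\rangle,\qquad \langle|\nabla\log p_\chi|^2\rangle=\langle r^2\Lambda\rangle,\qquad \langle T^2\rangle\le CN. \tag{8}$$

This is the Gill–Massar trade-off [10]: information about $\vec n$ is paid for with information about $\phi$. Put $L=1+\langle\Lambda\rangle$. By (7), we may assume that $L/N$ is smaller than a small constant.

Ignorance of $\vec n$ has a second cost, which we expose with a suitable $W$. Let $b=\nabla T/N$. We have $\nabla\nabla c_t=-c_t\,1$ and $\sum_tc_t/(1+rc_t)^2=T-r\Gamma$. Therefore $\|\nabla b\|\le C$ and

$$\nabla b=\frac r{1-r^2}\,1+O\!\left(\frac{|T|+\Lambda}N\right).$$

Let $U=b/\sqrt{1+|b|^2/\delta^2}$, so that $|U|\le\delta$. The Jacobian of the map $b\mapsto U$ lies between $0$ and the identity, and is at least $2^{-3/2}$ times the identity when $|b|\le\delta$. Thus

$$c\,\Pr(|b|\le\delta)-C\,\frac{\sqrt N+L}N\le\langle{\rm div}\,U\rangle=-\langle U\cdot\nabla\log p_\chi\rangle\le\delta\sqrt L .$$

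Take $\delta$ to be a small constant times $L^{-1/2}$. For large $N$ the probability is then at most $1/2$, and so $\langle U\cdot b\rangle\ge c/L$.

Now set $W=\beta U$ with $\beta>0$. After integration by parts on the sphere, the cross term in $\langle\mathcal T^2\rangle$ is $-2\beta N\langle\cos\phi\;U\cdot b\rangle$. By (8), the term quadratic in $W$ is at most $C\beta^2$. Equation (6), with $\beta$ a small constant times $N/L$, gives

$$\Delta\ge L+c\,\frac{N^2}{L^2}-C .$$

Minimizing over $L$ proves the lower bound in (2).

The bound for finite memories requires more work. We show that a fixed amount of Fisher information is lost each time the number of processed copies grows by a large factor. The reason is that a finite memory can follow only finitely many values of the spin along $\vec n$, and this is not enough for two neighbouring directions at once.

Refine the protocol so that it starts from a pure memory and each outcome has one Kraus operator. Let $\tau$ be the unnormalized memory state for a given record of outcomes, and let a dot denote $\partial_\phi$. Since $\rho$ is invertible, the support of $\tau$ does not depend on $\rho$, and we restrict to it. For $\alpha\ge1$ define $A^\alpha$ and $Q_\alpha$ by

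$$(1+\alpha)\dot\tau=A^\alpha\tau+\alpha\,\tau A^\alpha,\qquad Q_\alpha(t)=\sum_{\text{records up to }t}{\rm tr}\,(A^{\alpha\dagger}\dot\tau).$$

These are members of the family of monotone quantum Fisher informations [11]. They satisfy $Q_\alpha(0)=0$. They also satisfy $Q_\alpha(N)=I$, because the memory is discarded after the last measurement. For a fresh copy, $\dot\rho=S\rho=\rho S$ with $S=(\vec n\cdot\vec\sigma-r)/\cos\phi$, and ${\rm tr}\,\rho S^2=1$.

Consider the window of copies $a+1,\dots,a+M$. Let $\tau$ and $A^\alpha$ refer to its beginning and $A^\alpha_\chi$ to its end, where $\chi$ is the record up to $a+M$. Let $K_\chi$ be the Kraus operator of the window and $\Omega=\tau\otimes\rho^{\otimes M}$. Write $S_M$ for the sum of $S$ over the window, and $\tilde A=A^\alpha+S_M$. The loss $\mathcal L_\alpha=Q_\alpha(a)+M-Q_\alpha(a+M)$ obeys

$$(1+\alpha)\mathcal L_\alpha=\sum_\chi\big\|(K_\chi\tilde A-A^\alpha_\chi K_\chi)\sqrt\Omega\,\big\|_2^2+\alpha\sum_\chi\big\|(K_\chi\tilde A^\dagger-A_\chi^{\alpha\dagger}K_\chi)\sqrt\Omega\,\big\|_2^2 . \tag{9}$$

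To see this, expand the Hilbert–Schmidt norms. The squares give $(1+\alpha)[Q_\alpha(a)+M+Q_\alpha(a+M)]$. The cross terms give $-2(1+\alpha)Q_\alpha(a+M)$, since $\tilde A\Omega+\alpha\Omega\tilde A=(1+\alpha)\dot\Omega$. The losses are therefore nonnegative, and for each $\alpha$ their sum over disjoint windows is at most $N-I$.

We combine several values of $\alpha$ in order to control the small eigenvalues of $\tau$. In the eigenbasis of $\tau$, the Hermitian part of $A^\alpha$ has entries

$$\dot\tau_{il}\,\frac{\tau_i+\tau_l}{2\tau_i\tau_l}\,\frac1{1+u_{il}/\nu},\qquad u_{il}=\frac{\tau_i}{\tau_l}+\frac{\tau_l}{\tau_i}-2,\qquad \nu=\frac{(1+\alpha)^2}\alpha .$$

We use the $D^2$ values of $\alpha$ for which $\nu=5,\dots,D^2+4$. Expand in partial fractions

$$\frac{\prod_{i<l,\;u_{il}>1/2}(1-u/u_{il})}{\prod_\nu(1+u/\nu)}=\sum_\nu\frac{c_\nu}{1+u/\nu}.$$

Then $\sum_\nu c_\nu=1$ and $|c_\nu|\le e^{D^C}$. Let $A$ and $B_\chi$ be the combinations, with these coefficients, of the Hermitian parts of $A^\alpha$ and $A^\alpha_\chi$. By (9),

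$$\sum_\chi\big\|[K_\chi(A+S_M)-B_\chi K_\chi]\sqrt\Omega\,\big\|_2^2\le e^{D^C}\sum_\alpha\mathcal L_\alpha . \tag{10}$$

By construction, $A$ has no entry between eigenvalues of $\tau$ whose ratio exceeds two. Divide the ordered eigenvalues into clusters, cutting wherever the ratio of consecutive ones exceeds two. Then $A$ is block diagonal. Rescaling $\sqrt\tau$ within each cluster gives $\tau^{-1/2}A\tau^{1/2}=\Theta^{-1}A\Theta$, where $\Theta$ has condition number at most $2^{D/2}$.

Take an eigenvector $\langle b|$ of $B_\chi$ with eigenvalue $b$, and a spectral projector $P_\mu$ of $S_M$ with eigenvalue $\mu$. The corresponding component of the operator in (10) is

$$\langle b|K_\chi\sqrt\Omega\,P_\mu\,(\Theta^{-1}A\Theta+\mu-b).$$

Its norm is at least $2^{-D/2}\,{\rm dist}(b-\mu,{\rm spec}\,A)\,\|\langle b|K_\chi\sqrt\Omega P_\mu\|$. The eigenvalues of $S_M$ are at least two apart. For each $\chi$, at most $D^2$ of them can therefore make this distance smaller than one for some $b$.

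Up to a shift and a factor, $S_M$ is the component $J_{\vec n}$ of the total spin of the window. We conclude that there are sets $\Sigma_\chi$, each containing at most $D^2$ values of $J_{\vec n}$, such that

$$\sum_\alpha\mathcal L_\alpha\ge e^{-D^C}\sum_\chi{\rm tr}\Big[O_\chi\big(\rho^{\otimes a}\otimes\rho^{\otimes M}\,1_{J_{\vec n}\notin\Sigma_\chi}\big)\Big]. \tag{11}$$

Here $\{O_\chi\}$ is the measurement performed on the first $a+M$ copies. The sets may depend on $\vec n$, but the measurement does not.

We need two facts about spins. First, $\rho^{\otimes M}$ is block diagonal in the total spin $j$. On each block it is proportional to $x^{k_{\vec n}}$, where $x=(1-r)/(1+r)$ and $k_{\vec n}=j-J_{\vec n}$ has eigenvalues $0,\dots,2j$. Second, if $\vec n'$ and $\vec n$ make an angle $\theta$ and $1<z<z'$, then

$$z^{k_{\vec n'}}\le e^{Cj\theta^2}\,z'^{\,k_{\vec n}}, \tag{12}$$

with $C$ depending on $z$ and $z'$. For $j=1/2$ this follows from $|\langle-\vec n'|\psi\rangle|\le|\langle-\vec n|\psi\rangle|+\theta/2$ for unit vectors $\psi$. The general case follows by restricting the $2j$-th tensor power to the symmetric subspace.

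Let $\rho$ and $\rho'$ have the same $r$, and directions at an angle $\theta=M^{-1/2}$. Let $H\ge2$ and $M\ge CH^2$. We claim that every measurement $\{E_\chi\}$ on $M$ copies, and all sets $\Sigma_\chi,\Sigma'_\chi$ with at most $H$ elements, satisfy

$$\sum_\chi{\rm tr}\Big[E_\chi\big(\rho^{\otimes M}1_{J_{\vec n}\notin\Sigma_\chi}+\rho'^{\otimes M}1_{J_{\vec n'}\notin\Sigma'_\chi}\big)\Big]\ge e^{-H^C}. \tag{13}$$

By Chebyshev's inequality, $j\ge rM/4$ with probability at least $1/2$. It is enough to treat one such block. Split the measurement induced on it into operators $|v\rangle\langle v|$. Denote by $v_k$ and $v'_k$ the components of $v$ in the eigenbases of $k_{\vec n}$ and $k_{\vec n'}$, and read the two sets $\Sigma,\Sigma'$ attached to $v$ as sets of values of $k$.

Fix $R\ge4H^2$ and let

$$P=\prod_{\sigma\in\Sigma',\;\sigma\le R}(k_{\vec n'}-\sigma),$$

a polynomial of some degree $h\le H$. In the eigenbasis $|k\rangle$ of $k_{\vec n}$, the operator $k_{\vec n'}$ is tridiagonal. Its diagonal entries are $k\cos\theta+j(1-\cos\theta)$, and its off-diagonal entries have modulus $\frac12\sin\theta\sqrt{(k+1)(2j-k)}$. For $k\le4H^2$ all of these are at most $CR$, and the off-diagonal ones are at least $c$. In this range $P$ is thus a band matrix with entries at most $(CR)^H$ and with $|P_{k,k+h}|\ge c^H$.

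By the pigeonhole principle, some interval $(k_0,k_0+2H]$ with $0\le k_0\le2H^2$ misses $\Sigma$. Look for a vector $y$ supported on $[h,k_0+h]$ such that $(Py)_k=\delta_{k0}$ for $0\le k\le k_0$. This system is triangular. Solving it yields a vector $u=Py$ with

$$u=|0\rangle+\sum_{k_0<k\le k_0+2H}u_k|k\rangle,\qquad \|u\|\le R^{CH^3}.$$

Because of the factor $P$, we also have $u'_k=0$ whenever $k\in\Sigma'$ and $k\le R$. Equation (12), with $z=1/x$ and $z'=2/x$, gives $\langle u|x^{-k_{\vec n'}}|u\rangle\le R^{CH^3}$. Write $v_0=\langle u|v\rangle-\sum_{k>k_0}\bar u_kv_k$ and evaluate $\langle u|v\rangle$ in the primed basis. The Schwarz inequality then gives

$$|v_0|^2\le R^{CH^3}\Big(\sum_{k\notin\Sigma}x^k|v_k|^2+\sum_{k\notin\Sigma'}x^k|v'_k|^2+\sum_{k>R}x^k|v'_k|^2\Big).$$

Now sum over the outcomes. The left-hand side becomes one, and the last term becomes at most $R^{CH^3}x^R/(1-x)$. This is below $1/2$ when $R$ is a large constant times $H^4$. The other two terms, up to the normalization of $x^k$, are those in (13). The claim follows.

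Apply (11) to both $\rho$ and $\rho'$. In the second inequality, replacing $\rho'^{\otimes a}$ by $\rho^{\otimes a}$ changes the sum over $\chi$ by at most $\|\rho^{\otimes a}-\rho'^{\otimes a}\|_1\le C\sqrt{a/M}$. After this replacement both sums involve the same measurement on the window, and (13) applies with $H=D^2$.

Choose windows whose endpoints grow geometrically, with ratio $\lceil e^{D^C}\rceil$ large enough that $C\sqrt{a/M}$ is at most half the bound in (13). Averaging over pairs of directions shows that each window has $\langle\sum_\alpha\mathcal L_\alpha\rangle\ge e^{-D^C}$. There are at least $D^{-C}\log N-1$ windows and $D^2$ values of $\alpha$. Together with (7), this proves the lower bound in (3).

We now turn to protocols. The upper bound in (2) is reached by the one-step adaptive scheme of Refs. [1, 10], which we phrase for a general $G$. Use $N_0$ copies for linear tomography. This gives an unbiased $\hat\rho$ whose error has fourth moment $O(N_0^{-2})$. Measure $G'(\hat\rho)$ on the other copies, and add $G(\hat\rho)-{\rm tr}[\hat\rho\,G'(\hat\rho)]$ to the mean outcome. By Taylor's formula, the mean square error is at most

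$$\frac{V+C/N_0}{N-N_0}+\frac C{N_0^2},$$

which is $V/N+O(N^{-4/3})$ for $N_0=\lceil N^{2/3}\rceil$.

For the purity, take $G$ smooth and equal to $\arcsin r$ near the support of the prior. Then $V=1$. Clip the estimate to $[0,\pi/2]$ and use $1-\cos u\le u^2/2$. This completes the proof of (2), and shows that (5) implies the upper bound in (3).

With a memory, no copy has to be given up to tomography. The memory qubit touches many copies very weakly, and the signal adds coherently while the disturbance adds in quadrature. Gentle measurements of collective observables are well known [12]. To perform one with a single qubit, we adapt robust phase estimation [13].

Let $X$ be an observable with $\|X\|\le1$ and unknown mean $\mu$. In one *run*, the memory starts in $|+\rangle$ and interacts with $\ell$ copies in turn through $\exp(igX\otimes\sigma_z/2)$. Each copy is released immediately after its interaction. At the end we measure the memory along a random equatorial axis, which yields a point $z$ on the unit circle. With probability $1/2$ we replace $z$ by a uniform point. The density of $z$ relative to the uniform measure is then

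$$1+\tfrac12{\rm Re}(\bar z\zeta),\qquad \zeta=({\rm tr}\,\rho\,e^{igX})^\ell .$$

If $z$ is ignored, the copies have undergone $(e^{\pm igX/2})^{\otimes\ell}$ with a common fair sign. The law of $z$ does not depend on what is later done to them.

Suppose that $M$ copies are available. Choose $0<\gamma\le1$ and an integer $m\ge m_0$, where $m_0$ is a large constant. Set

$$\omega_i=2^{-i}\,\frac{c\sqrt{\gamma M}}m,\qquad \ell_i=\Big\lfloor\frac M{2m(i+1)^3}\Big\rfloor,\qquad g_i=\frac{\omega_i}{\ell_i},$$

for $i=0,\dots,q$, where $q$ is the first index with $\omega_q\le1$. At level $i$ we perform $m(i+1)$ runs of length $\ell_i$ and coupling $g_i$. This uses at most $M$ copies, and all $\ell_i\ge1$ once $M\ge M_0=Cm\log^3m$. If $c$ is small, the couplings $g_t$ applied to the individual copies obey

$$\sum_tg_t^2\le\gamma,\qquad g_t^2\le\gamma/M. \tag{14}$$

Expanding $\log{\rm tr}\,\rho\,e^{igX}$ shows that $|\zeta_i|\ge1/2$ and $\arg\zeta_i=\omega_i\mu+\epsilon_i$, where

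$$|\epsilon_i|\le C\ell_ig_i^3\le\tfrac1{10},\qquad \sum_im(i+1)\epsilon_i^2\le C/M .$$

Let $Z_i$ be the mean of the points obtained at level $i$. Starting from $\hat\mu_{q+1}=0$, define

$$\hat\mu_i=\hat\mu_{i+1}+\omega_i^{-1}\arg\big(Z_ie^{-i\omega_i\hat\mu_{i+1}}\big),$$

with arguments in $(-\pi,\pi]$. Put $\eta_i=\arg(Z_ie^{-i\omega_i\mu})$, and call level $i$ bad if $|\eta_i|>\pi/4$. By Hoeffding's inequality this has probability at most $Ce^{-cm(i+1)}$.

If no level from $q$ down to $i$ is bad, induction gives $\hat\mu_i-\mu=\eta_i/\omega_i$. If $i$ is the largest bad level, summing the later increments gives $|\hat\mu_0-\mu|\le C/\omega_i$. Hence

$$\big\langle|\hat\mu_0-\mu|^6\big\rangle\le C\omega_0^{-6},\qquad \Pr\big(|\hat\mu_0-\mu|>\omega_0^{-1}\big)\le Ce^{-cm}. \tag{15}$$

For $m=m_0$ and $\gamma=1$, the bias is only $O(1/M)$. Indeed, suppose first that all $\epsilon_i$ vanish and that the recursion starts from $\mu$. The error is then an odd function of the independent symmetric variables $\eta_i$, so its mean is zero. Starting from zero instead matters only when level $q$ is bad, which has probability $O(2^{-4q})=O(M^{-2})$. Finally, all the densities are at least $1/2$, so restoring the $\epsilon_i$ changes the law by $O(1/M)$ in chi-square divergence. By (15) and the Schwarz inequality, this shifts the mean by $O(1/M)$.

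To prove (5), divide the stream into stages $s=0,1,\dots$ of $n_s=2^s$ copies, the last one possibly cut short. In each stage, apply the routine above with $m=m_0$ and $\gamma=1$ to a basis of traceless observables, on $d^2-1$ disjoint groups of copies. This yields a Hermitian matrix $\hat\rho_s$ of unit trace. For $s<0$, and for the finitely many stages too short for the routine, set $\hat\rho_s=1/d$ and use no coupling. The error $e_s=\hat\rho_s-\rho$ is independent of everything in earlier stages, and

$$\langle\|e_s\|^6\rangle\le C\,2^{-3s},\qquad \|\langle e_s\rangle\|\le C\,2^{-s}. \tag{16}$$

Averaged over the sign, copy $t$ passes through a self-adjoint invertible channel $\mathcal E_t={\rm id}+O(g_t^2)$. Put $G'_s=G'(\hat\rho_{s-1})$. On each copy of stage $s$, as soon as it is released, we measure $\mathcal E_t^{-1}(G'_s)$ and call the outcome $a_t$. The estimate is

$$\hat G=\frac1N\sum_ta_t+\sum_s\frac{n_s}N\Big\{G(\hat\rho_{s-1})-{\rm tr}(\hat\rho_{s-1}G'_s)+\tfrac12G''(\hat\rho_{s-1})\big[\hat\rho_{s-2}-\hat\rho_{s-1},\,\hat\rho_{s-3}-\hat\rho_{s-1}\big]\Big\}.$$

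The last term is a second-order bias correction of the kind used in classical functional estimation [14]. Taylor's formula gives $N(\hat G-G)=\sum_s(Y_s+B_s+R_s)$, where

$$Y_s=\sum_{t\in\text{stage }s}(a_t-{\rm tr}\,\rho\,G'_s),$$

$$B_s=\frac{n_s}2\Big(G''[e_{s-2},e_{s-3}]-G''[e_{s-1},e_{s-2}]-G''[e_{s-1},e_{s-3}]\Big).$$

Here $G''$ is evaluated at $\rho$. The remainder $R_s$ depends on the same three errors as $B_s$, and $\langle R_s^2\rangle\le C2^{-s}$.

The $Y_s$ are martingale differences. Given the earlier stages and the signs of the runs, the outcomes $a_t$ are independent, with means ${\rm tr}\,\rho G'_s\pm\kappa_t$ where

$$\kappa_t=\tfrac12g_t\,{\rm tr}\big(iX[\rho,G'_s]\big)+O(g_t^3).$$

Unitary invariance enters at this point. It implies $[\hat\rho_{s-1},G'_s]=0$, so $|\kappa_t|\le Cg_t(\|e_{s-1}\|+g_t^2)$. A run of length $\ell\le2^s$ contributes at most $\ell^2\kappa_t^2$ through its common sign. By (14), the conditional variance of $Y_s$ is therefore at most

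$$n_s{\rm Var}_\rho(G'_s)+C+C\,2^s\|e_{s-1}\|^2 .$$

Expanding ${\rm Var}_\rho\,G'(\rho+e)$ to second order in $e$ and using both bounds in (16), we find

$$\Big\langle\Big(\sum_sY_s\Big)^2\Big\rangle\le NV+C\log N. \tag{17}$$

The variables $B_s+R_s$ have bounded second moments and means $O(2^{-s/2})$. They are independent when their indices differ by more than two. Their sum thus has second moment $O(\log N)$.

It remains to bound the cross terms $\langle Y_u(B_s+R_s)\rangle$, which vanish unless $s-3\le u\le s-1$. The part with $R_s$ is $O(1)$ by the Schwarz inequality. A term $n_s\langle Y_uG''[e_a,e_b]\rangle$ with $a>b$ falls into one of three cases.

If $u>a$, it vanishes. If $u<a$, then $e_a$ is independent of the other factors, and (16) makes the term $O(1)$. If $u=a$, the mean of $Y_ae_a$ given the earlier stages is a linear function of the observable $G'_a$. This linear map has bounded norm: by (14), any observable of unit norm in place of $G'_a$ gives $\langle Y_a^2\rangle\le C2^a$. The conditional mean is thus a bounded constant plus $O(\|e_{a-1}\|)$, and (16) again makes the term $O(1)$.

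There are $O(\log N)$ cross terms in all. With (17), this proves (5), and hence (3).

To remove the logarithm we probe more weakly and keep the total spin coherent across stages. The idea of storing a collective mode in a truncated space, after locating it gently, appears in work on state compression [15]. We return to qubits and use the same stages, now with $\gamma=1/\log_2N$ and $m=\lceil C\log N\rceil$. Over the whole sample, $\sum_tg_t^2\le C$.

Consider first an ideal protocol. Each released qubit is coupled to a spin register by the Clebsch–Gordan transform, and the new total spin $j$ is measured [5]. Only the final $j$ is used in the estimate. Its law is that of the total spin in a mixture of product states, whose Bloch vectors $\vec r_t$ have length $r$ and lie within $g_t$ of $r\vec n$.

Fix one such product state, and let $\vec a$ be the mean of the $\vec r_t$. Then $|\vec a|^2=r^2-O(1/N)$. With $\vec\xi=N^{-1}\sum_t\vec\sigma_t-\vec a$, we have

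$$Z\equiv\frac{4j(j+1)}{N^2}-r^2=2\vec a\cdot\vec\xi+\vec\xi^{\,2}+O(1/N),$$

where the last term is a scalar. A product of $l$ components of $\vec\xi$ has mean $O(N^{-\lceil l/2\rceil})$. Moreover, $\langle(\vec a\cdot\vec\xi)^2\rangle\le(|\vec a|^2-|\vec a|^4)/N$ by convexity. Therefore

$$\langle Z^2\rangle\le\frac{4r^2(1-r^2)}N+O(N^{-2}),\qquad \langle Z^3\rangle,\ \langle Z^4\rangle=O(N^{-2}).$$

Take $\hat\phi=f\big(4j(j+1)/N^2\big)$, with $f$ smooth and $f(r^2)=\arcsin r$ near the support of the prior. Taylor's formula gives $\langle(\hat\phi-\phi)^2\rangle\le1/N+O(N^{-2})$, so $\Delta\le C$.

The actual protocol tests after every copy whether $k_{\hat n}<D'$, where $\hat n$ is the direction estimated in the last completed stage. It stores only this subspace and aborts if the test fails. Together with the probe, it needs memory dimension $2D'$.

We bound the failure probability of a single test, at time $t$, in the ideal protocol. Let $\theta$ be the angle between $\hat n$ and $\vec n$. By (15), $t\theta^2\le C\log^3N$ except with probability $O(N^{-20})$. In the first stages, which are too short to be probed, this holds trivially.

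Let $\Pi$ project onto $k_{\vec n}>k_*$. In any of the product states $\bigotimes\rho_{t'}$ above, the Schwarz inequality gives

$${\rm tr}\Big(\Pi\bigotimes_{t'}\rho_{t'}\Big)\le\Big[{\rm tr}(\Pi\rho^{\otimes t})\prod_{t'}{\rm tr}(\rho_{t'}^2\rho^{-1})\Big]^{1/2}\le Cx^{k_*/2},$$

because ${\rm tr}(\rho_{t'}^2\rho^{-1})\le1+Cg_{t'}^2$. This is $O(N^{-20})$ for $k_*=C\log N$. On the complement of $\Pi$, Eq. (12) with $z=2$ and $z'=3$ gives

$$\big\|1_{k_{\hat n}\ge D'}(1-\Pi)\big\|^2\le2^{-D'}3^{k_*}e^{Ct\theta^2}.$$

For $D'=C\log^3N$, each test thus fails with amplitude $O(N^{-10})$. By telescoping, the purified final states of the two protocols differ in norm by at most the sum of these $N$ amplitudes. Their fidelities differ by $O(N^{-9})$, which proves (4).

The advantage of one qubit is not tied to our figure of merit. In the testing problem of Ref. [8] one seeks a statistic $Z_N\ge0$ with mean one under the state $1/d$. Its regret at $\rho$ is $N\mathcal D(\rho\|1/d)-\langle\log Z_N\rangle$, where $\mathcal D$ is the relative entropy. Suppose that the alternatives satisfy $\rho\ge\eta\,1$ for some $\eta>0$.

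Run the probe as in the proof of (5). Let $\tilde\rho_s$ be the state closest to $\hat\rho_{s-1}$, in Hilbert–Schmidt norm, among those satisfying this constraint. Measure each copy of stage $s$ in the eigenbasis of $\tilde\rho_s$, and multiply the statistic by $d$ times the eigenvalue found.

Random unitaries preserve the maximally mixed state. Under the null hypothesis, the statistic is therefore a mean-one martingale with respect to these outcomes and the estimates of completed stages. Under $\rho$, copy $t$ adds $\langle\mathcal D(\rho\|\tilde\rho_s)\rangle+O(g_t^2)$ to the regret, and $\mathcal D(\rho\|\tilde\rho_s)\le C\|e_{s-1}\|^2$. By (14) and (16), each stage costs a constant. The regret is $O(\log N)$, the order found in Ref. [8] for joint measurements.

To conclude, the agreement between separable and joint purity estimation at leading order hides an exponential gap. The number of wasted copies is of order $N^{2/3}$ without memory, of order $\log N$ with any fixed nonzero number of qubits, and bounded with $O(\log\log N)$ qubits. The same orders hold for estimating the entanglement of a two-qubit pure state from one of its parties. The resource behind the first and largest improvement is a single qubit that stays coherent while a constant fraction of the sample goes by.

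Two questions remain open. Our bounds place the memory needed for bounded waste between order $\log\log\log N$ and order $\log\log N$ qubits, and we have not closed this gap. We have also excluded priors that reach the pure or the maximally mixed states, including the Bures and hard-sphere priors of Ref. [1]. For those priors, the neighbourhoods of these states need a separate analysis.

---

[1] E. Bagan, M. A. Ballester, R. Muñoz-Tapia and O. Romero-Isart, quant-ph/0505083; Phys. Rev. Lett. **95**, 110504 (2005).

[2] M. A. Ballester, J. Phys. A **39**, 1645 (2006).

[3] A. Acín, R. Tarrach and G. Vidal, Phys. Rev. A **61**, 062307 (2000).

[4] J. L. Hodges and E. L. Lehmann, Ann. Math. Statist. **41**, 783 (1970).

[5] R. Blume-Kohout, S. Croke and D. Gottesman, IEEE Trans. Inf. Theory **60**, 334 (2014); E. Cervero and L. Mančinska, arXiv:2309.11947.

[6] Z. Li, M. Liu, C. Tian, S. Qin and J. C. S. Lui, arXiv:2611.36429; Y. Tao and H. Shen, arXiv:2611.05792.

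[7] J. Lumbreras, M. Terekhov and M. Tomamichel, arXiv:2406.18370.

[8] *The price of learning how to measure in sequential quantum tests*, arXiv:2612.47396, Sec. 5.2.

[9] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[10] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[11] D. Petz, Linear Algebra Appl. **244**, 81 (1996); A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).

[12] C. H. Bennett, A. W. Harrow and S. Lloyd, Phys. Rev. A **73**, 032336 (2006); S. Aaronson and G. N. Rothblum, Proc. STOC (2019).

[13] B. L. Higgins *et al.*, New J. Phys. **11**, 073023 (2009); S. Kimmel, G. H. Low and T. J. Yoder, Phys. Rev. A **92**, 062315 (2015).

[14] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, IMS Collections **2**, 335 (2008).

[15] Y. Yang, G. Bai, G. Chiribella and M. Hayashi, IEEE Trans. Inf. Theory **64**, 4766 (2018).
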